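\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\En}{\mathsf{E}}
\newcommand{\De}{\mathsf{D}}
\newcommand{\Nl}{\mathcal{N}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Qf}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\rank}{rank}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]

\title{Exactly Equivariant Pointwise Activations for SE(3) Networks\\
at Finite Resolution, and Their Optimal Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steerable convolution and $\SE(3)$ group convolution are two forms of the same linear layer. At finite resolution their agreement stops at the activation: a pointwise activation on $\SO(3)$ is computed from samples, and sampling breaks rotation equivariance. We show that this loss can be avoided by replacing the $N$ samples with the $N$ eigenvalues of a Hermitian matrix built from Clebsch--Gordan coefficients. The resulting layer is exactly equivariant for every activation, including ReLU, keeps the Lipschitz constant of the activation, and converges to the continuous layer. We then determine the optimal size of such layers on every compact connected Lie group. Consider all layers that apply the activation to eigenvalues between two equivariant averaging maps. On a group of dimension $d$ and rank $r$, reaching error $\eps$ for smooth activations at band limit $L$, with gain at most $1+\gamma$, takes
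\[
N=\Theta\big(L^{d}\,\eps^{-d/2}\,(\eps+\gamma)^{-r/2}\big)
\]
eigenvalues. At gain one this is $L^3/\eps^2$ on $\SO(3)$. On the sphere the last factor disappears and the optimum is $L^2/\eps$. The lower bound combines an uncertainty principle with an isoperimetric argument on highest weights.
\end{abstract}

\section{Introduction}

A scanned object or a molecule comes in an arbitrary position and orientation, and a network should not have to learn each pose separately. The usual remedy is equivariance: when a group acts on inputs and outputs, each layer $F$ is required to satisfy $F(g.x)=g.F(x)$.

For the group $\SE(3)$ of rigid motions, two families of networks dominate. Steerable CNNs and Tensor Field Networks (TFN) store finitely many harmonic coefficients at each point \cite{thomas,weiler}. Group CNNs store a function on $\SO(3)$ at each point and apply an ordinary activation to its values \cite{cohen,chen}.

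Poulenard, Ovsjanikov and Guibas \cite{pog} gave explicit formulas identifying the linear layers of the two families, and used them to import the pointwise activation into TFN. This last step needs an integral over $\SO(3)$. When a finite subgroup replaces the integral, their theorem guarantees equivariance to that subgroup only. The loss shows in their experiments. Trained on upright shapes and tested on rotated ones, their model scores $67.2\%$ with 60 samples and $81.1\%$ with 256, against about $88\%$ with rotation augmentation. They conclude that the designs agree at infinite resolution, but at finite resolution trade a band limit against a finite set of rotations.

It is natural to ask whether this trade-off is forced. Can a finite computation reproduce the pointwise activation of a group CNN while keeping its full symmetry and its stability? If so, how large must it be?

In this work we answer the first question positively, and we answer the second up to constant factors for layers built from averaging maps. The values of a function on $N$ samples form a diagonal $N\times N$ matrix. A connected group cannot permute diagonal entries, but it can act on full matrices by conjugation, and an activation applied to eigenvalues commutes with this action. The optimal size of the matrix turns out to depend on the \emph{rank} of the group as well as its dimension (Theorem~\ref{th:main}). The result covers the rotation group of $\SE(n)$ for every $n\ge2$.

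\section{Background and Overview}

\paragraph{Activations via sampling}
One can evaluate a band-limited signal on a grid, apply the activation and transform back. This is done on $\SO(3)$ in \cite{cohen,pog} and on the sphere in \cite{pg}. The equivariance error can be large: Cobb et al.\ \cite{cobb} measure relative errors of $0.37$ and $0.34$ for ReLU on these two spaces. Pacini et al.\ \cite{pacini} show that a connected compact group commutes with a non-affine coordinatewise activation only if it acts trivially. Learned, input-dependent samples restore equivariance \cite{inal}, but we know of no guarantee that they reproduce the pointwise layer.

\paragraph{Activations via norms and polynomials}
Norm and gated non-linearities \cite{thomas,weiler} are exactly equivariant, but they only rescale each irreducible feature. Polynomial activations can be evaluated without aliasing and used in place of ReLU \cite{franzen,equilopo,lcg}. A non-affine polynomial, however, is not globally Lipschitz, and it approximates ReLU only on a bounded range.

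\paragraph{Functions via matrices}
Activations on eigenvalues appear in \cite{huang,batatia}. Representing functions by matrices is much older, and our encoder is an instance of Berezin's coherent state quantization \cite{berezin,simon}. On the circle it gives Toeplitz matrices \cite{gs}, and on the sphere it gives the fuzzy sphere \cite{madore}. Convergence is known for coadjoint orbits \cite{rieffel} and for Peter--Weyl truncations of compact groups \cite{gvs}. Sums of distinct irreducible representations of $\SO(3)$ were used to transmit quantum reference frames in \cite{peres,bagan}.

\paragraph{Optimal equivariant discretization (our contribution)}
We use quantization to discretize group CNNs, and we find its optimal size jointly in resolution, accuracy and stability. Some special cases of the rates are classical. On the sphere the upper bound is the rate of the Berezin transform, and on the circle the two extreme regimes are those of the Fej\'er and Jackson kernels \cite{korovkin}. To our knowledge the law for general groups is new. Its main part is the lower bound, which allows arbitrary multiplicities and arbitrary averaging maps. The proof borrows the IMS localization formula \cite{cfks}, Cheeger's use of the Cauchy--Schwarz inequality \cite{cheeger}, and the idea of Gromov's transport proof of isoperimetry \cite{gromov}.

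\section{Activations and their discretizations}
\label{sec:defs}

Let $G$ be a compact connected Lie group with a bi-invariant metric and a maximal torus $T$. Signals live on $M=G/H$, where $H=\{1\}$ or $H=T$. We set
\[
d:=\dim M\ge1,\qquad r:=\dim T-\dim H .
\]
For $G=\SO(3)$ the two cases are $M=\SO(3)$, with $(d,r)=(3,1)$, and the sphere $\mathcal S_2$, with $(d,r)=(2,0)$.

We view signals as right $H$-invariant functions on $G$, with the action $(g.f)(x)=f(g^{-1}x)$. Integrals and the norm $\|f\|$ of $L^2$ refer to the Haar probability measure. The space $\mathcal B_L$ consists of the real signals spanned by coefficients of irreducible representations with highest weight $|\lambda|\le L$, and $P_L$ is the orthogonal projection onto it. For $\SO(3)$ these are the Wigner functions, or the spherical harmonics, of degree at most $L$. We fix $L_0\ge1$ such that $\mathcal B_{L_0}$ separates the points of $M$. For $\SO(3)$ and $\mathcal S_2$ we can take $L_0=1$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on these fixed data.

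We first specify the finite-dimensional spaces on which an activation can act.

\begin{Definition}[Feature algebra]
A feature algebra is a finite-dimensional Euclidean Jordan algebra $V$, with an associative inner product and a unit $e$ of norm one, on which $G$ acts continuously by isometric automorphisms. Its \emph{size} $N$ is its rank. Each $x\in V$ has a spectral decomposition $x=\sum_{i=1}^N s_ic_i$, and for $\xi:\RR\to\RR$ we set $\xi(x):=\sum_i\xi(s_i)c_i$. We write $x\ge0$ if all $s_i\ge0$.
\end{Definition}

The size counts evaluations of the scalar function $\xi$. The Jordan structure is not an arbitrary choice. By \cite{jvnw} it is forced on any commutative bilinear product for which powers are unambiguous and sums of non-zero squares are non-zero. Every feature algebra is an orthogonal sum of simple \emph{blocks}. Apart from one exceptional algebra of rank 3, the blocks are of the following kinds.

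\paragraph{Samples}
The block $\RR$ is one sample. On $\RR^N$ the activation is coordinatewise, and $G$ can only act trivially.

\paragraph{Norm non-linearities}
A pair $(s,v)$ of a scalar and an equivariant vector has eigenvalues $s\pm|v|$. For $s=0$ and odd $\xi$ the activation is $v\mapsto\xi(|v|)\,v/|v|$.

\paragraph{Matrices}
Hermitian matrices over $\RR$, $\mathbb C$ or $\mathbb H$ carry the usual matrix functions, and $G$ acts by conjugation.

\begin{Definition}[Activation scheme]
\label{def:scheme}
A scheme consists of a feature algebra $V$ and bounded equivariant linear maps $\En:L^2(M)\to V$ and $\De:V\to L^2(M)$. Both must be \emph{averaging}: they preserve non-negativity, $\En1=e$ and $\De e=1$. The \emph{gain} of the scheme is $\|\En\|\,\|\De\|$, and its layer is
\[
\Nl_\xi(f):=\De\,\xi(\En f).
\]
\end{Definition}

One scheme serves all activations, and its layers inherit the structure of the continuous ones.

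\begin{Lemma}[Equivariance and stability]
\label{lem:basic}
For every $\xi$ and $g\in G$ we have $\Nl_\xi(g.f)=g.\Nl_\xi(f)$. The values of $\Nl_\xi(f)$ lie in the convex hull of the range of $\xi$, and $\Lip(\Nl_\xi)\le\|\En\|\,\|\De\|\Lip(\xi)$.
\end{Lemma}

\begin{Definition}[Error of a scheme]
The error at band limit $L$ is
\[
\mathrm{err}_L:=\sup\frac{\|\Nl_\xi(f)-\xi\circ f\|}{\|f\|},
\]
where $f\in\mathcal B_L$, $0<\|f\|_\infty\le1$, and $\xi\in C^2(\RR)$ satisfies $|\xi'|,|\xi''|\le1$. We denote by $N(L,\eps,\gamma)$ the least size of a scheme with $\mathrm{err}_L\le\eps$ and gain at most $1+\gamma$.
\end{Definition}

\section{Our contributions}

Section~\ref{sec:constr} constructs the schemes, and Section~\ref{sec:net} applies them to $\SE(3)$-CNNs. Section~\ref{sec:opt} contains the main result, which says that their size is optimal. Section~\ref{sec:nopos} shows that large matrices remain necessary without the averaging assumption. The proofs are in Appendix~\ref{app:proofs}.

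\subsection{Matrix activations in the harmonic domain}
\label{sec:constr}

Let $V_\lambda$ be the complex irreducible representation with highest weight $\lambda$. Write $d_\lambda$ for its dimension and $v_\lambda$ for a unit highest weight vector. A \emph{window} is a non-zero, finitely supported function $b$ from dominant weights to $[0,1]$. When $H=T$ we require it to be supported on one weight.

\begin{Definition}[Matrix scheme]
\label{def:matrix}
Given a window $b$, let $\Hs:=\bigoplus_{b(\lambda)>0}V_\lambda$ and $N:=\dim\Hs$. Let $B$ act on $V_\lambda$ as the scalar $b(\lambda)$, and put $v_g:=g.\sum_\lambda\sqrt{d_\lambda}\,v_\lambda$. The matrix scheme is the algebra of Hermitian operators on $\Hs$, with $\|x\|^2=\tr(x^2)/N$, together with
\[
\En f:=\int_G f(g)\,v_gv_g^*\,dg,\qquad
(\De x)(g):=\frac{\ip{Bv_g}{xBv_g}}{\tr B^2}.
\]
\end{Definition}

No quadrature is involved: in harmonic coordinates $\En$ and $\De$ are fixed finite matrices. For $\SO(3)$, index $\Hs$ by pairs $(j,m)$ with $|m|\le j$, and let $\hat D^\ell$ be the complex Wigner matrix. The integral of three Wigner functions gives
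\[
\Big(\En\,\overline{\hat D^{\ell}_{kn}}\Big)_{jm,\,j'm'}
=\sqrt{\tfrac{2j'+1}{2j+1}}\;
\langle j',m';\ell,k\,|\,j,m\rangle\,
\langle j',j';\ell,n\,|\,j,j\rangle .
\]
The layer therefore assembles a matrix with Clebsch--Gordan coefficients, applies $\xi$ to its eigenvalues, and reads off Wigner coefficients again.

\begin{Theorem}[Accuracy of matrix schemes]
\label{th:upper}
Let $L\ge1$, $0<\eps\le1$ and $0\le\gamma\le1$. There is a matrix scheme with gain at most $1+\gamma$, with $\mathrm{err}_L\le\eps$, and with size
\[
N\le C\,L^d\,\eps^{-d/2}(\eps+\gamma)^{-r/2}.
\]
For every Lipschitz activation $\xi$ and every $f\in\mathcal B_L$, of any amplitude, it also satisfies
\begin{equation}
\label{eq:relu}
\|\Nl_\xi(f)-\xi\circ f\|\le\sqrt{2\eps}\,\Lip(\xi)\,\|f\|.
\end{equation}
\end{Theorem}

For $\SO(3)$ and $\gamma=0$, the window is the indicator of about $L/\eps$ consecutive degrees $j$, each of order $L^2/\eps$. In that case $\De=\En^*$.

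\subsection{Relation between TFN and continuous $\SE(3)$-CNNs}
\label{sec:net}

Let $\mathfrak m$ be a finite measure on $\RR^3$, such as the counting measure of a point cloud. Consider an $\SE(3)$-CNN as in \cite{pog}, with exact integration over rotations:
\[
y^0=f,\qquad z^k=\mathrm{Conv}_{\SE(3)}(y^{k-1},\mathfrak m,W^k,b^k),\qquad y^k=\xi\circ z^k\quad(1\le k\le n).
\]
Assume that $\xi$ is 1-Lipschitz. Assume also that the kernels are finite sums of products of bounded steerable kernels and Wigner functions of degree at most $L$. Let $A_k$ be the operator norm of the linear part of layer $k$. All norms are $L^2$ norms over positions, rotations and channels.

\begin{Theorem}[Exactly equivariant discretization of $\SE(3)$-CNNs]
\label{th:net}
Keep the weights, and replace $\xi$ at each position and channel by the layer $\Nl_\xi$ of Theorem~\ref{th:upper} with $\gamma=0$. The new network $\tilde y^n$ stores finitely many Wigner coefficients per position in each hidden layer. It is exactly $\SE(3)$-equivariant, it is $A_1\cdots A_n$-Lipschitz in $f$, and
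\[
\|\tilde y^n-y^n\|\le\sqrt{2\eps}\,\sum_{k=1}^n\|z^k\|\prod_{j>k}A_j .
\]
\end{Theorem}

The linear layers of this network are TFN layers by \cite[Theorem 4.3]{pog}. The equivalence of \cite{pog} thus extends to finite ReLU networks, to any accuracy and with no loss of symmetry.

\subsection{The optimal size of an equivariant activation}
\label{sec:opt}

\begin{Theorem}[Optimal size]
\label{th:main}
There is $\eps_0>0$ such that for all $L\ge L_0$, $0<\eps\le\eps_0$ and $0\le\gamma\le1$,
\[
N(L,\eps,\gamma)\;\asymp\;L^d\,\eps^{-d/2}\,(\eps+\gamma)^{-r/2}.
\]
Moreover, every scheme with gain at most $1+\gamma$ and $\mathrm{err}_L\le\eps$ contains a \emph{single} matrix block whose size is at least a constant times the right-hand side.
\end{Theorem}

\begin{center}
\begin{tabular}{lccll}
\toprule
$M$ & $d$ & $r$ & gain 1 & gain 2\\
\midrule
$\SO(2)$ & 1 & 1 & $L/\eps$ & $L/\eps^{1/2}$\\
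$\mathcal S_2$ & 2 & 0 & $L^2/\eps$ & $L^2/\eps$\\
$\SO(3)$ & 3 & 1 & $L^3/\eps^2$ & $L^3/\eps^{3/2}$\\
$\SO(n)$ & $n(n-1)/2$ & $\lfloor n/2\rfloor$ & $L^d/\eps^{(d+r)/2}$ & $L^d/\eps^{d/2}$\\
\bottomrule
\end{tabular}
\end{center}

The factor $L^d\eps^{-d/2}$ is the number of points in a grid of mesh $\sqrt\eps/L$, which is the mesh used by a second-order interpolation rule. On the sphere, exact equivariance needs no more evaluations of $\xi$ than such a grid. On a group the same holds if a constant gain above one is allowed. Equivariance and gain close to one together cost the factor $(\eps+\gamma)^{-r/2}$. This matters in deep networks, where gains multiply and depth $n$ calls for $\gamma$ of order $1/n$.

Poulenard et al.\ suggested that activations are easier to discretize on $\mathcal S_2$ than on $\SO(3)$ because the dimension is lower. For equivariant schemes, Theorem~\ref{th:main} confirms this and identifies the rank as a second cause.

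The lower bound has two parts. We decompose the space on which the matrices act into irreducible representations, and group their highest weights into cubes of side about $L/\sqrt\eps$. A typical cube must resolve the whole group by itself, so it accounts for at least $cL^d\eps^{-d/2}$ dimensions. Next, multiplication by a signal moves highest weights like a random walk, and accuracy and stability allow little of this walk to escape. Isoperimetry in dimension $r$ then forces at least $c(\eps+\gamma)^{-r/2}$ such cubes.

\subsection{Layers without averaging}
\label{sec:nopos}

Up to normalization, the sampled layer of \cite{pog} has the form $\En^*\xi(\En f)$ with $\En$ defined only on $\mathcal B_L$. Such a layer need not preserve non-negativity. One might hope that this freedom lets many small blocks, such as norm non-linearities, replace one large matrix. It does not. Let $\xi_t(s):=\mathrm{ReLU}(s-t)-\mathrm{ReLU}(-s-t)$.

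\begin{Theorem}[Necessity of large matrices]
\label{th:nopos}
There is $\eps_1>0$ with the following property. Let $L\ge1$, let $V$ be a feature algebra, and let $\En:\mathcal B_L\to V$ be any equivariant linear map. Suppose that
\[
\|\En^*\xi_t(\En f)-P_L(\xi_t\circ f)\|\le\eps_1\|f\|
\qquad\text{for all } f\in\mathcal B_L,\ t\ge0 .
\]
Then $V$ has a block of size at least $cL^d$.
\end{Theorem}

By \eqref{eq:relu} with $\gamma=0$, this order is attained.

\section{Conclusion}

The choice between full rotation equivariance and pointwise activations is not forced by finite resolution. It comes from using a commutative algebra of samples. Matrix schemes keep both, and their optimal size is determined by the dimension and the rank of the group.

Three limits should be noted. The exponent of $\eps$ is sharp for averaging schemes and smooth activations, and we do not claim that \eqref{eq:relu} is the best rate for ReLU. Size counts evaluations of the activation, and diagonalizing a matrix costs more than sampling. Theorems~\ref{th:main} and~\ref{th:nopos} show that the large matrix cannot be avoided, but they do not exclude fast algorithms that use its structure. Finally, we have not tested these layers in training.

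\appendix

\section{Background material}

\subsection{Representations of compact groups}

We use the following standard facts \cite{knapp}. Weights lie in the Euclidean space $\mathfrak t^*$, $\mathsf W$ is the Weyl group, and $\varrho$ is half the sum of the positive roots. We write $\pi_\lambda$ for the action on $V_\lambda$. Hermitian products are antilinear in the first variable.

\begin{itemize}
\item[(R1)] Every weight of $V_\lambda$ lies in the convex hull of $\mathsf W\lambda$ and equals $\lambda$ minus a sum of positive roots. Every highest weight in $V_\lambda\otimes V_\mu$ is $\lambda+\nu$ for a weight $\nu$ of $V_\mu$. Hence $\mathcal B_L\cdot\mathcal B_L\subset\mathcal B_{2L}$, and translation by $\exp X$ moves $f\in\mathcal B_L$ by at most $L|X|\,\|f\|$.
\item[(R2)] $d_\lambda=\prod_{\alpha>0}\ip{\lambda+\varrho}{\alpha}/\ip{\varrho}{\alpha}$. The product has $(\dim G-\dim T)/2=(d-r)/2$ factors.
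\item[(R3)] Put $\kappa(\nu):=\ip{\nu}{\nu+2\varrho}$. The Casimir operator $\mathcal C$ acts on $V_\lambda$ as $\kappa(\lambda)\ge|\lambda|^2$, which is also the Laplace eigenvalue of its coefficients. There are root vectors $X_\alpha$ such that every unit vector $z$ of weight $\nu$, in any finite-dimensional unitary representation, satisfies
\[
\ip{z}{\mathcal Cz}=\kappa(\nu)+2\sum_{\alpha>0}\|X_\alpha z\|^2 .
\]
\end{itemize}

Let $|h|$ be the distance from $h\in G$ to $H$. It is subadditive, invariant under inversion and $H$-bi-invariant. Every $h$ can be written $\exp(X)t$ with $t\in H$, $X\perp\mathfrak h$ and $|X|=|h|$. There is $s_0\in(0,1]$ such that $|\exp X|=|X|$ whenever $X\perp\mathfrak h$ and $|X|\le2s_0$. For $s\le1$ the set $\{|h|\le s\}$ has measure $\asymp s^d$. We write
\[
(R_hf)(g):=f(gh),\qquad \Delta(h):=\min(1,L^2|h|^2).
\]

\subsection{Euclidean Jordan algebras}
\label{app:jordan}

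We refer to \cite{fk}. A feature algebra is an orthogonal sum of simple blocks $V_a$ of ranks $N_a$, and $G$ preserves each block because it is connected. With the normalized trace $\tau_a:=\tr/N_a$, the inner product is $\ip xy=\sum_aw_a\tau_a(x_a\circ y_a)$, where $w_a>0$ and $\sum_aw_a=1$.

The cone $\{x\ge0\}$ is self-dual. The elements $c_i$ of a spectral decomposition are non-negative, orthogonal, and sum to $e$. For $x,y\ge0$ in one block, $0\le\tr(x\circ y)\le\tr x\,\tr y$.

A block of rank $n>3$ consists of the Hermitian $n\times n$ matrices over $\RR$, $\mathbb C$ or $\mathbb H$. The identity component of its automorphism group consists of conjugations by $\SO(n)$, $\mathrm{SU}(n)$ or $\mathrm{Sp}(n)$ respectively.

\subsection{Optimal transport}

\begin{Theorem}[Brenier \cite{brenier}, McCann \cite{mccann}]
\label{th:brenier}
Let $\Omega'\subset\RR^r$ be bounded, open and non-empty, and let $\Lambda$ be the radius of the centered ball of equal volume. There is a convex function $\varphi$ whose gradient pushes Lebesgue measure on $\Omega'$ to Lebesgue measure on that ball.
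\end{Theorem}

We may take $\varphi$ to be $\Lambda$-Lipschitz on all of $\RR^r$. Indeed, replace it by the supremum of its tangent planes at the points of $\Omega'$ where the gradient exists and lies in the ball. This does not change it on $\Omega'$.

\section{Proofs of theorems}
\label{app:proofs}

We write $\delta_L$ for the norm of $\De\En-I$ on $\mathcal B_L$. Taking $\xi(s)=s$ shows that $\delta_L\le\mathrm{err}_L$.

\subsection{Proof of Lemma~\ref{lem:basic}}

Automorphisms preserve spectral decompositions, which gives equivariance. If $\En f=\sum s_ic_i$, then $\Nl_\xi(f)=\sum\xi(s_i)\De c_i$. The functions $\De c_i$ are non-negative and sum to one, which gives the second claim. Finally, let $x=\sum s_ic_i$ and $y=\sum s'_jc'_j$. Since $\sum_j\ip{c_i}{c'_j}=\|c_i\|^2$ and $\sum_i\ip{c_i}{c'_j}=\|c'_j\|^2$,
\[
\|\xi(x)-\xi(y)\|^2=\sum_{ij}\ip{c_i}{c'_j}\big(\xi(s_i)-\xi(s'_j)\big)^2 .
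\]
The coefficients are non-negative, so comparison with the identity activation gives $\|\xi(x)-\xi(y)\|\le\Lip(\xi)\|x-y\|$. \qed

\subsection{Proof of Theorem~\ref{th:upper}}

\paragraph{Step 1: the gain.}
Put $S:=\tr B^2=\|Bv_g\|^2$. Schur orthogonality gives $\int v_gv_g^*\,dg=I$, so $\En$ and $\De$ are equivariant averaging maps. When $H=T$, right translation by $T$ multiplies $v_g$ by a phase, so $\De x$ is a signal on $M$.

The map $\phi\mapsto(g\mapsto\ip{v_g}{\phi})$ is an isometry of $\Hs$ into $L^2(G)$, and $\En f$ is the compression of multiplication by $f$ to its image. Hence $(\En f)^2\le\En(f^2)$. Since $\tr\En(f^2)=N\|f\|^2$, we get $\|\En\|=1$. Also $(\De x)^2\le\De(x^2)$, and $\int\De(x^2)=\tr(Bx^2B)/S\le\tr(x^2)/S$. The gain is therefore at most $\sqrt{N/S}$. We also have
\[
\De\En f=\int K(h)\,R_hf\,dh,\qquad
K(h)=\frac1S\Big|\sum_\lambda d_\lambda b(\lambda)\ip{v_\lambda}{h.v_\lambda}\Big|^2 ,
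\]
where $K$ is a probability density. In particular $\De\En$ preserves integrals.

\paragraph{Step 2: reduction to the identity activation.}
This step follows Korovkin's argument \cite{korovkin}. Let $f\in\mathcal B_L$ and $\En f=\sum s_ic_i$. Define
\[
q:=\sum_i(s_i-f)^2\,\De c_i
=\De\big((\En f)^2\big)-2f\,\De\En f+f^2 .
\]
By Step 1,
\[
0\le q\le\big(\De\En(f^2)-f^2\big)-2f(\De\En f-f).
\]
Thus $\int q\le2\delta_L\|f\|^2$, and $\|q\|\le3\delta_{2L}\|f\|$ when $\|f\|_\infty\le1$.

For Lipschitz $\xi$, Jensen's inequality gives $|\Nl_\xi(f)-\xi\circ f|^2\le\Lip(\xi)^2q$. This proves \eqref{eq:relu} once $\delta_L\le\eps$. For $|\xi'|,|\xi''|\le1$, Taylor's formula gives $|\Nl_\xi(f)-\xi\circ f|\le|\De\En f-f|+q/2$, so $\mathrm{err}_L\le\frac52\delta_{2L}$.

It now suffices to achieve $\delta_L\le C\eps$ with the stated gain and size. Replacing $(L,\eps)$ by $(2L,c\eps)$ then changes the size bound by a constant factor.

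\paragraph{Step 3: the spectrum of $\De\En$.}
Extend all maps complex-linearly. Let $|\mu|\le L$, and for $x,y\in V_\mu$ put $f_{x,y}(g):=\ip{g.x}{y}$. Then $\De\En f_{x,y}=f_{\hat Kx,y}$, where $\hat K:=\int K\pi_\mu$. The density $K$ is invariant under inversion and under conjugation by $T$. So $\hat K$ is a Hermitian contraction with an orthonormal eigenbasis of weight vectors.

We must therefore show that $\ip{x}{\hat Kx}\ge1-C\eps$ for every unit weight vector $x$. Let $\nu$ be its weight, so $|\nu|\le L$. If $H=T$, only $\nu=0$ is needed. Let $y$ run over an orthonormal basis of $V_\mu$, and let $\Pi_\lambda$ project $\Hs$ onto $V_\lambda$. Then
\begin{equation}
\label{eq:khat}
\ip{x}{\hat Kx}=\sum_y\ip{f_{x,y}}{\De\En f_{x,y}}
=\frac1S\sum_{\lambda,\lambda'}b(\lambda)b(\lambda')\sum_y\|\Pi_{\lambda'}(\En f_{x,y})\Pi_\lambda\|_{\mathrm{HS}}^2 .
\end{equation}

We keep only the terms with $\lambda'=\lambda+\nu$. The unit vector $z:=v_\lambda\otimes x$ has weight $\lambda'$. Its component $z_0$ in the $\lambda'$-isotypic part of $V_\lambda\otimes V_\mu$ is thus zero or a highest weight vector. On $V_\lambda\otimes V_\mu$, the map $\phi\otimes y\mapsto\Pi_{\lambda'}(\En f_{x,y})\phi$ equals
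\[
\sqrt{d_\lambda d_{\lambda'}}\int(g.v_{\lambda'})(g.z)^*\,dg .
\]
By Schur orthogonality the integral is $\|z_0\|/d_{\lambda'}$ times a partial isometry of rank $d_{\lambda'}$, or zero if $z_0=0$. So the inner sum in \eqref{eq:khat} equals $d_\lambda\|z_0\|^2$.

Since $X_\alpha z=v_\lambda\otimes X_\alpha x$, applying (R3) to $z$ and to $x$ gives
\[
\ip{z}{\mathcal Cz}-\kappa(\lambda')=\kappa(\mu)-\kappa(\nu)\le CL^2 .
\]
Every other component of $z$ has highest weight $\lambda'+\beta$, where $\beta$ is a non-zero sum of positive roots. For these, $\kappa(\lambda'+\beta)-\kappa(\lambda')\ge2\min_{\alpha>0}\ip{\lambda'}{\alpha}$. Suppose that $\ip\lambda\alpha\ge cJ$ for all $\alpha>0$ and all $\lambda$ in the support of $b$. Then $1-\|z_0\|^2\le CL^2/J$. For a torus this is trivial, since $z_0=z$. We obtain
\begin{equation}
\label{eq:overlap}
\ip{x}{\hat Kx}\ge\Big(1-\frac{CL^2}{J}\Big)\frac1S\sum_\lambda d_\lambda\,b(\lambda)b(\lambda+\nu).
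\end{equation}

\paragraph{Step 4: the window.}
Fix a weight $\lambda_0$ with $\ip{\lambda_0}\alpha>0$ for all $\alpha>0$. If $H=T$, let $b$ be the indicator of $J\lambda_0$, where $J=\lceil L^2/\eps\rceil$. The gain is one, \eqref{eq:overlap} gives $\delta_L\le C\eps$, and $N\le CJ^{d/2}$ by (R2).

Now let $H=\{1\}$. For a large constant $A$, put
\[
\theta:=\eps+\gamma,\qquad J:=\lceil A^2L^2/\eps\rceil,\qquad R:=AL/\sqrt{\eps\theta}.
\]
Then $2L\le R\le J/A$. On the ball $|\lambda-J\lambda_0|\le2R$ we have $\ip\lambda\alpha\asymp J$. By (R2), $d_\lambda\asymp J^{(d-r)/2}$ there, and a step of length at most $L$ changes $d_\lambda$ by a factor $1+O(L/J)$. The ball of radius $R$ contains $\asymp R^r$ weights. A shell of thickness $s\in[1,2R]$ around its boundary contains at most $CsR^{r-1}$ weights. These constants do not depend on $A$ once it is large.

If $\gamma<\eps$, let $b$ be the indicator of $|\lambda-J\lambda_0|<R$. Then $S=N$ and
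\[
\sum_\lambda\big(b(\lambda+\nu)-b(\lambda)\big)^2\le CLR^{r-1}\le C\eps R^r .
\]
If $\gamma\ge\eps$, put $t:=2\gamma R/A$, so that $L\le t\le R/2$ and $tR\ge L^2/\eps$. Let
\[
b(\lambda):=\min\big(1,(R-|\lambda-J\lambda_0|)_+/t\big).
\]
Then $S/N\ge1-Ct/R=1-2C\gamma/A$, so the gain is at most $1+\gamma$ for large $A$. Moreover
\[
\sum_\lambda\big(b(\lambda+\nu)-b(\lambda)\big)^2\le C(L/t)^2\,tR^{r-1}\le C\eps R^r .
\]

In both cases $S\asymp N\asymp R^rJ^{(d-r)/2}$, which is the stated size. Finally,
\[
\sum_\lambda d_\lambda b(\lambda)b(\lambda+\nu)
=\tfrac12\sum_\lambda d_\lambda\Big[b(\lambda)^2+b(\lambda+\nu)^2-\big(b(\lambda+\nu)-b(\lambda)\big)^2\Big]
\ge\Big(1-\frac{CL}J-C\eps\Big)S .
\]
With \eqref{eq:overlap} this gives $\delta_L\le C\eps$. \qed

\subsection{Proof of Theorem~\ref{th:net}}

A rigid motion $(t,Q)$ sends $z(x,R)$ to $z(Q^{-1}(x-t),Q^{-1}R)$. By Lemma~\ref{lem:basic}, applying $\Nl_\xi$ in the variable $R$ commutes with this action. Convolution is equivariant when $\mathfrak m$ moves with the input \cite[Theorem 3.1]{pog}, so the network is equivariant. The range of $\De$ is finite-dimensional and invariant, hence band-limited. The Lipschitz bound follows from $\Lip(\Nl_\xi)\le1$.

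The assumption on the kernels gives $z^k(x,\cdot)\in\mathcal B_L$ in every channel. By \eqref{eq:relu},
\[
\|\tilde y^k-y^k\|\le\|\Nl_\xi(\tilde z^k)-\Nl_\xi(z^k)\|+\|\Nl_\xi(z^k)-\xi\circ z^k\|
\le A_k\|\tilde y^{k-1}-y^{k-1}\|+\sqrt{2\eps}\,\|z^k\| .
\]
Induction on $k$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{th:main}}

The upper bound is Theorem~\ref{th:upper}. For the lower bound we start with two lemmas.

\begin{Lemma}[Test signals]
\label{lem:test}
For $L\ge L_0$ there are finitely many $f_k\in\mathcal B_L$ such that $\sum_k\|f_k\|^2=1$ and $\sum_k\|R_hf_k-f_k\|^2\ge c\,\Delta(h)$ for all $h\in G$.
\end{Lemma}

\begin{proof}
The function $\omega(h):=(\sum_k\|R_hf_k-f_k\|^2)^{1/2}$ is subadditive and $H$-bi-invariant. Suppose that $\omega\ge c$ on $\{|h|\ge s\}$, where $s\le s_0$. For $0<|h|<s$, write $h=\exp(X)t$ as above and put $p=\lceil s/|h|\rceil$. Then $s\le p|X|\le2s$, so
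\[
\omega(h)\ge\omega(\exp pX)/p\ge c|h|/(2s).
\]
It thus suffices to obtain $\omega\ge c$ on $\{|h|\ge s\}$ for some $s\le\min(s_0,C/L)$.

Let $\beta(g):=(1-2|g|/s)_+$. Then $\|\nabla\beta\|\le C'\|\beta\|/s$. By (R3), $\|\beta-P_L\beta\|\le\|\beta\|/4$ for $s=4C'/L$. If $|h|\ge s$, then $\beta\cdot R_h\beta=0$. So the single signal $P_L\beta/\|P_L\beta\|$ gives $\omega(h)\ge\sqrt2-\frac12$. This settles the case $L\ge4C'/s_0$.

For the remaining bounded range of $L$, take $s=s_0$ and a rescaled basis of $\mathcal B_{L_0}$. Then $\omega$ is continuous and positive outside $H$, and compactness gives the bound.
\end{proof}

\begin{Lemma}[Concentrated densities are tall]
\label{lem:tall}
If a probability density $K$ on $G$ satisfies $\int K\Delta\le\eta\le\frac14$, then $\sup K\ge c(L^2/\eta)^{d/2}$.
\end{Lemma}

\begin{proof}
By Markov's inequality, at least half of the mass lies in $\{|h|\le\sqrt{2\eta}/L\}$. This set has measure at most $C(\eta/L^2)^{d/2}$.
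\end{proof}

Now fix a scheme with $\delta_L\le\eps\le\eps_0$ and gain at most $1+\gamma$. Put $\theta:=\eps+\gamma$.

\paragraph{Step 1: reduction to one matrix block.}
The ranges of $\De$ and $\En^*$ are finite-dimensional and invariant, so they consist of continuous functions. Write $x_g:=g.x$. Evaluation at the identity and self-duality give $\rho,\sigma\ge0$ in $V$ with
\[
\En f=\int f(g)\rho_g\,dg,\qquad(\De x)(g)=\ip{x}{\sigma_g},\qquad\int\rho_g\,dg=e .
\]
Put $u:=\int\sigma_g\,dg=\De^*1$. Then $\ip ue=1$. Since $\|\En\|\ge1$, we have $\|u\|\le\|\De\|\le1+\gamma$, and so $\|u-e\|^2\le3\theta$.

We have $\De\En f=\int K(h)R_hf\,dh$ for the probability density $K(h):=\ip{\rho_h}\sigma$. For $f\in\mathcal B_L$,
\[
\tfrac12\int K(h)\|R_hf-f\|^2dh=\ip{f-\De\En f}{f}\le\eps\|f\|^2 .
\]
Lemma~\ref{lem:test} gives $\int K\Delta\le C_1\eps$.

Split $K=\sum_aw_aK_a$ over the blocks, and put $\eta_a:=\int K_a\Delta$. Since $\tau_a(\rho_a)=1$ and $\tau_a(\sigma_a)=\tau_a(u_a)$, Appendix~\ref{app:jordan} gives
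\[
\int K_a=\tau_a(u_a),\qquad0\le K_a\le N_a\tau_a(u_a).
\]
Now $\sum w_a\eta_a\le C_1\eps$ and $\sum w_a\tau_a(u_a)=1$. So some block has $\tau_a(u_a)>0$ and $\eta_a\le C_1\eps\,\tau_a(u_a)$. Lemma~\ref{lem:tall} gives $N_a\ge c(L^2/\eps)^{d/2}$. This proves the theorem when $r=0$, and when $\theta$ exceeds any fixed positive constant.

From now on $H=\{1\}$ and $\theta$ is small. The $w$-average of
\[
\frac{\eta_a}{C_1\eps}+\frac{\tau_a((u_a-e_a)^2)}{3\theta}
\]
is at most 2. So we can fix a block with
\begin{equation}
\label{eq:block}
\eta_a\le2C_1\eps,\qquad\tau_a\big((u_a-e_a)^2\big)\le6\theta .
\end{equation}
Then $\frac12\le\tau_a(u_a)\le\frac32$, and Lemma~\ref{lem:tall} gives $N_a>3$ if $\eps_0$ is small.

The block therefore embeds in the Hermitian operators on a complex space $\Hs$ of dimension $n\in\{N_a,2N_a\}$. The embedding preserves the product, the unit and the normalized trace. Pulling back the finite covering of its connected automorphism group by $\SO$, $\mathrm{SU}$ or $\mathrm{Sp}$, we see that $G$ acts by conjugation with a unitary representation $U$ of a finite connected cover of $G$. The weights of $U$ lie in the same space $\mathfrak t^*\cong\RR^r$, and no constant below depends on the cover.

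We now write $\rho,\sigma,u$ for the components in this block, viewed as operators on $\Hs$. Put $S:=\tr u\in[n/2,3n/2]$. Our goal is $n\ge c(L^2/\eps)^{d/2}\theta^{-r/2}$.

\paragraph{Step 2: a random weight.}
Take the signals $f_k$ of Lemma~\ref{lem:test}, and average $\sum_k\ip{f_k}{R_hf_k}$ over the conjugacy class of $h$. By Schur's lemma the result is a real function
\[
\psi(h)=\sum_{|\mu|\le L}q_\mu\frac{\tr\pi_\mu(h)}{d_\mu},\qquad q_\mu\ge0,\quad\sum_\mu q_\mu=1 ,
\]
and $1-\psi\ge c\Delta$.

Choose $\mu$ with probability $q_\mu$, and then choose a weight $\nu$ of $V_\mu$ uniformly, counted with multiplicity. Then $|\nu|\le L$, and $\nu$ is symmetric because $\psi$ is real. For $X\in\mathfrak t$ we have $\psi(\exp X)=\mathbb E\cos\ip\nu X$. Hence
\begin{equation}
\label{eq:psi}
c\Delta\le1-\psi\le2\Delta .
\end{equation}
Letting $X\to0$ gives $\mathbb E\ip\nu y^2\ge2c_1^2L^2$ for every unit vector $y$, with a constant $c_1\in(0,1)$. Since $|\nu|\le L$ and $\nu$ is symmetric,
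\begin{equation}
\label{eq:spread}
\mathbb P\big(\ip\nu y\ge c_1L\big)\ge c_1^2/2 .
\end{equation}

Let $\Theta_{\lambda'}^{\lambda\mu}$ project $V_\lambda\otimes V_\mu$ onto its $\lambda'$-isotypic part. Define transition probabilities between highest weights by
\[
p(\lambda,\lambda'):=\sum_\mu q_\mu\frac{\rank\Theta^{\lambda\mu}_{\lambda'}}{d_\lambda d_\mu}.
\]
By (R1) they vanish when $|\lambda-\lambda'|>L$. We claim that every convex $\mathsf W$-invariant function $\Phi$ satisfies
\begin{equation}
\label{eq:convex}
\sum_{\lambda'}p(\lambda,\lambda')\Phi(\lambda')\ge\mathbb E\,\Phi(\lambda+\nu).
\end{equation}
To see this, let $(x_k)$ be an orthonormal basis of $V_\mu$ with weights $\nu_k$. The partial trace of $\Theta^{\lambda\mu}_{\lambda'}$ over $V_\mu$ is scalar by Schur's lemma. Therefore
\[
\frac{\rank\Theta^{\lambda\mu}_{\lambda'}}{d_\lambda}=\sum_k\|\Theta^{\lambda\mu}_{\lambda'}(v_\lambda\otimes x_k)\|^2 .
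\]
If the $k$-th term is non-zero, then $\lambda+\nu_k$ is a weight of $V_{\lambda'}$, and (R1) gives $\Phi(\lambda')\ge\Phi(\lambda+\nu_k)$. For fixed $k$ these terms sum to one over $\lambda'$. This proves \eqref{eq:convex}.

\paragraph{Step 3: a weighted graph.}
The operator $B:=u^{1/2}$ commutes with $U$. Decompose $\Hs$ orthogonally into irreducible subspaces $\Hs_i$ on which $B$ is a scalar $b_i\ge0$. Let $\lambda_i$, $n_i$ and $\Pi_i$ be the highest weight, the dimension and the projection of $\Hs_i$. The $\lambda_i$ may repeat.

For a Hermitian operator $X$, define an operator on $\Hs\otimes V_\mu$ by
\[
Z_\mu(X):=\int X_g\otimes\pi_\mu(g)^{-1}\,dg .
\]
It satisfies $(U\otimes1)Z_\mu(X)=Z_\mu(X)(U\otimes\pi_\mu)$. If $X\ge0$ and $\int X_g\,dg\le I$, it is a contraction, because
\[
|\ip{y}{Z_\mu(X)x}|\le\int\|(X_g^{1/2}\otimes1)y\|\,\|(X_g^{1/2}\otimes1)x\|\,dg\le\|y\|\,\|x\| .
\]
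For $A,A'\ge0$ commuting with $U$, expanding both integrals gives
\begin{equation}
\label{eq:trace}
\sum_\mu\frac{q_\mu}{d_\mu}\tr\big[(A\otimes1)Z_\mu(X)^*(A'\otimes1)Z_\mu(Y)\big]
=\int\psi(h)\tr(AXA'Y_h)\,dh .
\end{equation}

Define edge weights
\[
F_{ij}:=\sum_\mu\frac{q_\mu}{d_\mu}\big\|(\Pi_j\otimes1)Z_\mu(\rho)(\Pi_i\otimes1)\big\|_{\mathrm{HS}}^2
=\int\psi(h)\tr(\Pi_i\rho\,\Pi_j\rho_h)\,dh .
\]
They are non-negative, and they are symmetric because $\psi(h^{-1})=\psi(h)$.

Fix $i$ and $\lambda'$. The operator $\sum_{j:\lambda_j=\lambda'}(\Pi_j\otimes1)Z_\mu(\rho)(\Pi_i\otimes1)$ is a contraction. By Schur's lemma it vanishes on the orthogonal complement of the $\lambda'$-isotypic part of $\Hs_i\otimes V_\mu$. Its squared Hilbert--Schmidt norm is thus at most the dimension of that part, so
\begin{equation}
\label{eq:dom}
\sum_{j:\lambda_j=\lambda'}F_{ij}\le n_i\,p(\lambda_i,\lambda').
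\end{equation}
In particular $F_{ij}=0$ when $|\lambda_i-\lambda_j|>L$, and the outflow $o_i:=n_i-\sum_jF_{ij}$ is non-negative.

For a real vector $\beta=(\beta_i)$ put $\|\beta\|^2:=\sum_in_i\beta_i^2$ and
\[
\Qf(\beta):=\|\beta\|^2-\sum_{ij}F_{ij}\beta_i\beta_j
=\tfrac12\sum_{ij}F_{ij}(\beta_i-\beta_j)^2+\sum_io_i\beta_i^2 .
\]
We have $\|b\|^2=S$, and we claim that
\begin{equation}
\label{eq:energy}
\Qf(b)\le C\eps S .
\end{equation}
The operator $\sigma$ vanishes on $\ker u$, since $u$ is the average of the continuous non-negative family $\sigma_g$. So $\sigma=B\tilde\sigma B$ with $\tilde\sigma\ge0$ and $\int\tilde\sigma_g\,dg\le I$. Let $[X,Y]$ be the positive semidefinite form \eqref{eq:trace} with $A=A'=B$. Since each $Z_\mu(\tilde\sigma)$ is a contraction, $[\tilde\sigma,\tilde\sigma]\le\tr B^2=S$. By \eqref{eq:block} and \eqref{eq:psi},
\[
[\tilde\sigma,\rho]=n\int\psi K_a\ge S-2n\eta_a\ge(1-C\eps)S .
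\]
Cauchy--Schwarz gives $\sum F_{ij}b_ib_j=[\rho,\rho]\ge(1-C\eps)^2S$, which proves \eqref{eq:energy}.

\paragraph{Step 4: each typical cube of weights is large.}
We first prove an uncertainty principle. Let $\beta\ge0$ be non-zero with $\Qf(\beta)\le\eta\|\beta\|^2$, where $\eta$ is small. Then
\begin{equation}
\label{eq:uncert}
\sum_{i:\beta_i\ne0}n_i\ge c(L^2/\eta)^{d/2}.
\end{equation}
Indeed, put $A:=\sum\beta_i\Pi_i$ and $K_\beta(h):=\tr(A\rho A\rho_h)/\tr A^2\ge0$. Every operator $A'$ commuting with $U$ satisfies $\tr(A'\rho_h)=\tr A'$, because $\int\rho_g\,dg=I$. Hence $K_\beta$ is a probability density, and
\[
K_\beta(h)\le\frac{\tr(A\rho)\tr(A\rho_h)}{\tr A^2}=\frac{(\tr A)^2}{\tr A^2}\le\rank A .
\]
Also $\int K_\beta(1-\psi)=\Qf(\beta)/\|\beta\|^2\le\eta$. Now \eqref{eq:psi} and Lemma~\ref{lem:tall} give \eqref{eq:uncert}.

Next we localize $b$. Let $\chi(x):=\prod_{k=1}^r\cos(\pi x_k/2)$ on $[-1,1]^r$, and $\chi:=0$ elsewhere. Then $\sum_{z\in\mathbb Z^r}\chi(x-z)^2=1$. Put $\chi^z_i:=\chi(\sqrt\eps\,\lambda_i/L-z)$ and $\beta^z_i:=\chi_i^zb_i$. We have $\sum_z\|\beta^z\|^2=S$ and
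\[
\sum_z\Qf(\beta^z)=\Qf(b)+\tfrac12\sum_{ij}F_{ij}b_ib_j\sum_z(\chi_i^z-\chi_j^z)^2\le C_2\,\eps S .
\]
Here we used \eqref{eq:energy} and $\sum F_{ij}b_ib_j\le S$. The inner sum is at most $C\eps$ because edges have length at most $L$.

Call $z$ \emph{good} if $\beta^z\ne0$ and $\Qf(\beta^z)\le4C_2\eps\|\beta^z\|^2$. The other indices contribute at most $S/4$ to $\sum_z\|\beta^z\|^2$. Let $m\ge1$ be the number of good indices. Each $i$ lies in the support of at most $2^r$ vectors $\beta^z$, so \eqref{eq:uncert} gives
\begin{equation}
\label{eq:nm}
n\ge c\,m\,(L^2/\eps)^{d/2}.
\end{equation}

Let $\Omega$ be the union of the cubes $(L/\sqrt\eps)(z+[-1,1]^r)$ over good $z$. Then $\sum_{\lambda_i\in\Omega}n_ib_i^2\ge\frac34S$. Put $t_i:=\min(1,4b_i^2)$, so that $b_i^2\le t_i+|b_i^2-1|$. By \eqref{eq:block}, for small $\theta$,
\begin{equation}
\label{eq:mass}
\sum_{\lambda_i\in\Omega}n_it_i\ge\tfrac38n-\sqrt{6\theta}\,n\ge\tfrac14n .
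\end{equation}

\paragraph{Step 5: little of the walk escapes.}
Let $\Phi$ be convex, $\mathsf W$-invariant and Lipschitz. We claim that
\begin{equation}
\label{eq:flux}
\sum_in_it_i\big(\mathbb E\,\Phi(\lambda_i+\nu)-\Phi(\lambda_i)\big)\le C\Lip(\Phi)\,L\,n\sqrt{\eps\theta}.
\end{equation}
By \eqref{eq:dom}, the measure $n_ip(\lambda_i,\cdot)$ consists of the masses $F_{ij}$ at the points $\lambda_j$ and a non-negative remainder of mass $o_i$. All of it lies within distance $L$ of $\lambda_i$. By \eqref{eq:convex}, the left side of \eqref{eq:flux} is therefore at most
\[
\sum_{ij}F_{ij}t_i\big(\Phi(\lambda_j)-\Phi(\lambda_i)\big)+\Lip(\Phi)L\sum_io_it_i .
\]
Since $F$ is symmetric, this is at most
\[
\Lip(\Phi)L\Big(\tfrac12\sum_{ij}F_{ij}|t_i-t_j|+\sum_io_it_i\Big).
\]
The second sum is at most $4\Qf(b)\le C\eps n$. In the first, $|t_i-t_j|\le4|b_i-b_j|$, and the term vanishes unless $b_i<\frac12$ or $b_j<\frac12$. By \eqref{eq:block}, the edges of this kind have total weight at most $2\sum_{b_i<1/2}n_i\le C\theta n$. Cauchy--Schwarz bounds the first sum by $C\sqrt{\Qf(b)\,\theta n}\le Cn\sqrt{\eps\theta}$. Since $\eps\le\theta$, this proves \eqref{eq:flux}.

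\paragraph{Step 6: there are many good cubes.}
Let $\Omega'$ be the open $L$-neighborhood of $\Omega$. Its volume is at most $Cm(L/\sqrt\eps)^r$. Theorem~\ref{th:brenier} gives a convex function $\varphi$ with
\[
\Lip(\varphi)\le Cm^{1/r}L/\sqrt\eps .
\]
Fix $x\in\Omega$ and put $s:=c_1L$. The function $\zeta(v):=\varphi(x+v)+\varphi(x-v)-2\varphi(x)$ is convex and non-negative, and $\zeta(0)=0$. Let $\Gamma=\zeta(v_0)$ be its maximum on $|v|\le s$.

Let $y_0$ be a subgradient of $\varphi$ at $x$. On $|v|\le s$, the convex function $\varphi(x+v)-\varphi(x)-\ip{y_0}v$ takes values in $[0,\Gamma]$. So $\nabla\varphi$ maps almost all of the ball $B(x,s/2)\subset\Omega'$ into the closed ball of radius $2\Gamma/s$ around $y_0$. The preimage in $\Omega'$ of any set under $\nabla\varphi$ has at most the volume of that set. Hence $s/2\le2\Gamma/s$, that is, $\Gamma\ge s^2/4$.

A subgradient of $\zeta$ at $v_0$ is non-zero, since $\zeta(v_0)>\zeta(0)$. Let $y$ be its direction. Then $\zeta\ge\Gamma$ on the half-space $\ip vy\ge s$. By the symmetry of $\nu$ and \eqref{eq:spread},
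\[
\mathbb E\,\varphi(x+\nu)-\varphi(x)=\tfrac12\mathbb E\,\zeta(\nu)\ge cL^2\qquad(x\in\Omega).
\]

Apply \eqref{eq:flux} to $\Phi:=\sum_{w\in\mathsf W}\varphi\circ w$. By Jensen's inequality, every summand contributes non-negatively at every $\lambda_i$. Keeping only $w=1$ and $\lambda_i\in\Omega$, and using \eqref{eq:mass}, we find
\[
cL^2n\le C\,\frac{m^{1/r}L}{\sqrt\eps}\,L\,n\sqrt{\eps\theta}.
\]
Thus $m\ge c\,\theta^{-r/2}$. With \eqref{eq:nm} this gives $N_a\ge n/2\ge c(L^2/\eps)^{d/2}\theta^{-r/2}$, which concludes the proof. \qed

\subsection{Proof of Theorem~\ref{th:nopos}}

Let $(\phi_j)$ be an orthonormal basis of $\mathcal B_L$, and put $n:=\dim\mathcal B_L$. Weyl's law and (R3) give $n\ge cL^d$. By invariance, $\sum_j\phi_j^2=n$ everywhere. The unit vector $k:=n^{-1/2}\sum_j\phi_j(1)\phi_j$ is fixed by $H$, and $f(g)=\sqrt n\,\ip{f}{g.k}$ for all $f\in\mathcal B_L$.

By (R1), $k(h)\ge\sqrt n\,(1-L^2|h|^2/2)$, so $k\ge\sqrt n/2$ on $\{|h|\le1/L\}$. Since $s\,\xi_t(s)\ge0$ for all $s$, there is a constant $c_0>0$ with
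\[
\ip{\xi_t\circ k}{k}\ge c_0\qquad\text{for }t=\sqrt n/4 .
\]
Set $\eps_1:=c_0/10$. The hypothesis then gives
\begin{equation}
\label{eq:peak}
\ip{\xi_t(\En k)}{\En k}\ge9\eps_1 .
\end{equation}

Let $f:=n^{-1/2}\sum_jY_j\phi_j$ with independent standard Gaussians $Y_j$. Each value $f(g)$ is a standard Gaussian. So there is a constant $t_0>0$ with $\mathbb E\ip{\xi_{t_0}\circ f}f\le\eps_1$. The hypothesis gives $\mathbb E\ip{\xi_{t_0}(\En f)}{\En f}\le2\eps_1$.

For each block put $m_a:=\tau_a((\En k)_a^2)$. Both $f$ and a Haar-random translate of $k$ have second moment matrix $I/n$. By equivariance, $m_a=\mathbb E\,\tau_a((\En f)_a^2)$. Since $s\,\xi_{t_0}(s)\ge\max(0,(s^2-t_0^2)/2)$, we obtain
\[
\sum_{a:\,m_a>2t_0^2}w_am_a\le8\eps_1 .
\]

Suppose that every block has $N_a\le n/(32t_0^2)$. In a block with $m_a\le2t_0^2$, each eigenvalue of $(\En k)_a$ has square at most $N_am_a\le n/16=t^2$. So $\xi_t$ sends this component to zero. The other blocks contribute at most $8\eps_1$ to $\ip{\xi_t(\En k)}{\En k}$, because $s\,\xi_t(s)\le s^2$. This contradicts \eqref{eq:peak}. Hence some block has $N_a>n/(32t_0^2)\ge cL^d$. \qed

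\end{document}
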